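# When Can Empowerment Ignore Noise? A Sharp Threshold for Invariant Skill Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Observations in reinforcement learning often contain noise that the agent cannot influence and that does not influence the agent. We ask when a maximizer of discounted empowerment can ignore it. Bastankhah, Broderick and Eysenbach (2026) state that some maximizer always does. For finite noise, we show that their statement holds for all controlled dynamics and initial states if and only if the noise kernel is idempotent. We replace it with a sharp quantitative theorem. Let $\gamma$ be the discount factor and $\eta$ the entropy contraction coefficient of the noise. Noise started in equilibrium multiplies empowerment by at most
$$\max\left\{1,\ \eta\left(\frac{1+\sqrt\gamma}{1-\sqrt{\gamma\eta}}\right)^{2}\right\},$$
and this factor is best possible for every $\gamma$ and $\eta$. Invariant skills are therefore exactly optimal when $\eta\le(1+2\sqrt\gamma)^{-2}$, and in particular when $\eta\le1/9$. Strictly below the threshold, *every* maximizer ignores the noise, up to duplicate actions, with no regularization. A fixed initial noise state adds an explicit error term.

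## 1 Introduction

Empowerment is the capacity of the channel from an agent's skills to its future state (Klyubin et al., 2005; Gregor et al., 2016). Because it measures control, it is a natural objective for learning to discard features that are irrelevant to control. Bastankhah et al. (2026) develop this idea. Their main result, Theorem 5.4, states that for any control-irrelevant Markov feature, some maximizer of discounted empowerment consists of policies that do not depend on that feature. We call this the *invariance claim*. They then use a policy minimality assumption to select this maximizer and deduce invariance of the learned representations.

The claim needs a hypothesis on the noise. A skill can copy the noise into the controlled state, so that a later observer identifies the skill by comparing the two. The noise can also reveal how much time has passed. In a four-state example, reacting to noise raises empowerment more than eightyfold. We therefore ask: *how much memory can noise have before empowerment rewards attending to it?*

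Copying has a cost. Seen through the controlled state alone, a policy that reacts to noise looks randomized, and randomized policies are harder to tell apart. Our main tool is an inequality that bounds the information gained by copying in terms of this cost. Its constants do not depend on the sizes of the state, action or noise spaces.

We make four contributions.

1. We determine the worst-case factor lost by ignoring equilibrium noise, for every discount factor and contraction coefficient (Section 5.1).
2. Strictly below the resulting threshold, we prove invariance of every optimum and approximate invariance of every near-optimal discriminator. Policy minimality is not needed (Section 5.2).
3. We characterize the finite noise kernels for which the invariance claim holds as stated (Section 5.3).
4. For a fixed initial state, we show that the claim holds asymptotically as $\gamma\to1$ when $\eta\le1/9$, uniformly over the controlled dynamics. The constant $1/9$ cannot be increased (Sections 5.1 and 6).

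## 2 Related Works

**Invariance to exogenous noise.** Efroni et al. (2022) show that policies ignoring exogenous noise suffice to cover the state space at each fixed time. Levy et al. (2025) study empowerment-based representations with temporally uncorrelated noise. Bastankhah et al. (2026), the closest work, consider correlated noise at a geometric time. The state distribution of an invariant policy factorizes at each fixed time, but a geometric mixture of these distributions need not factorize. Our results address this mixture.

**Empowerment and channel capacity.** We use the description of empowerment as the relative-entropy radius of the occupancy polytope (Gallager, 1968; Eysenbach et al., 2022; Ji et al., 2026). Xu et al. (2017) prove that sufficiently noisy state information is useless to the encoder of a binary-input memoryless channel whose decoder knows the state. Our threshold is similar in spirit, but applies to arbitrary finite controlled dynamics.

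**Information inequalities.** We measure memory by the strong data processing constant (Ahlswede and Gács, 1976; Raginsky, 2016). Our proof uses exponential races with shared clocks, as in the Poisson functional representation (Li and El Gamal, 2018; Li and Anantharam, 2021). In that construction the clocks are independent of the input. Here they determine the policy, so the state depends on them. We handle this dependence with the fixed-point map of Nash (1951) and the exponential-moment method of Bobkov and Götze (1999).

## 3 Preliminaries

A state is a pair $s=(x,e)$. The control-relevant part $x$ lies in a finite set $\mathcal X$, the action set $\mathcal A$ is finite, and the noise $e$ lies in a standard Borel space. Transitions have the form
$$P(x'\mid x,a)\,Q(e,de').$$
This includes the model in Definition 5.3 of Bastankhah et al. (2026). We write $D$ for relative entropy and use natural logarithms.

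Let $\nu$ be a stationary law of $Q$. The process starts from $X_0=x_0$ and $E_0\sim\nu_0$. Two cases matter most.

- A *fixed start* has $\nu_0=\delta_{e_0}$. This is the setting of the invariance claim.
- An *equilibrium start* has $\nu_0=\nu$. The policy sees $E_0$, but the discriminator is not given it.

**Skills and empowerment.** Policies may be randomized and may use the whole history. A policy is *blind* if it never uses the noise, and *invariant* if it has the form $\pi(a\mid x)$. A skill distribution is a finitely supported law on policies $\pi_z$, with $Z$ independent of $E_0$.

Fix $\gamma\in(0,1)$. Let $T$ be independent of everything else, with $\Pr(T=t)=(1-\gamma)\gamma^{t-1}$ for $t\ge1$. Superscripts $+$ and $-$ refer to times $T$ and $T-1$. Thus $S^+=(X^+,E^+)=S_T$, and
$$\operatorname{law}(S^-)=(1-\gamma)\,\delta_{x_0}\otimes\nu_0+\gamma\operatorname{law}(S^+).\tag{1}$$

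Let $\mathcal E$, $\mathcal E_{\rm blind}$ and $\mathcal E_{\rm inv}$ be the suprema of $I(Z;S^+)$ over arbitrary, blind and invariant skills. Let $\mathcal E_0=\max I(Z;X^+)$ be the empowerment of the MDP with the noise removed. Then
$$\mathcal E_0\le\mathcal E_{\rm inv}\le\mathcal E_{\rm blind}\le\mathcal E.$$
For an equilibrium start the first three quantities coincide, because blind skills leave $E^+$ independent of $(Z,X^+)$.

For finite noise, $\mathcal E$ is attained by stationary policies $\pi(a\mid x,e)$ (Appendix A), so allowing histories does not change the objective. The invariance claim says that, for a fixed start, invariant policies attain $\mathcal E$.

## 4 Noise Memory and Policy Slack

Our analysis compares two quantities, one attached to the noise and one to the policy.

**Definition 4.1 (Noise memory).** The *memory* of $(Q,\nu)$ is the least $\eta\in[0,1]$ such that $D(rQ\|\nu)\le\eta D(r\|\nu)$ for every law $r$ with $D(r\|\nu)<\infty$.

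Independent noise has memory $0$. A symmetric two-state chain with one-step correlation $\pm\rho$ has memory $\rho^2$. A product of finite chains has the largest memory of its factors (Ahlswede and Gács, 1976; Raginsky, 2016). Gaussian autoregressive noise with scalar coefficient $\pm\rho$ has memory $\rho^2$ in every dimension, by the Gaussian logarithmic Sobolev inequality (Gross, 1975).

Let $d^\pi$ be the law of $X^+$ under $\pi$. These laws form a polytope $\mathcal K$, which is the same with or without noise. There is a law $q$ such that $D(d\|q)\le\mathcal E_0$ for all $d\in\mathcal K$ (Appendix A).

**Definition 4.2 (Slack).** The *slack* of a policy is $\Delta_\pi=\mathcal E_0-D(d^\pi\|q)\ge0$.

To measure what a variable $Y$ reveals about a noise value $E$, put
$$\mathsf D(E\mid Y)=\mathbb E\,D\big(\operatorname{law}(E\mid Y)\,\|\,\nu\big)=I(Y;E)+D(\operatorname{law}(E)\|\nu).$$
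The next result limits how much one transition can add to this quantity.

**Proposition 4.3.** If $D(\nu_0\|\nu)<\infty$, every policy satisfies
$$\sqrt{\mathsf D(E^-\mid X^+)}\le\sqrt{\mathsf D(E^-\mid X^-)}+(1+\sqrt\gamma)\sqrt{\Delta_\pi}.$$

Proof in Appendices B and C.

**Geometric intuition.** The polytope $\mathcal K$ lies in a ball of radius $\mathcal E_0$ around $q$, and the slack measures how far inside the ball $d^\pi$ lies. We imitate $\pi$ by a random invariant policy. If $\pi$ writes much information about the noise into the state, the policies in this mixture have well-separated outcomes. Their average $d^\pi$ must then lie well inside the ball.

## 5 Theoretical Results

Section 5.1 bounds the value of noise and shows that the bound is sharp. Section 5.2 describes the optimal skills, and Section 5.3 settles the invariance claim in its original form. Throughout,
$$\kappa=\eta\left(\frac{1+\sqrt\gamma}{1-\sqrt{\gamma\eta}}\right)^2,\qquad \tau=\sqrt\kappa\,\big(\gamma^{-1/2}-1\big)\,D(\nu_0\|\nu).$$
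Note that $\kappa\le1$ if and only if $\eta\le(1+2\sqrt\gamma)^{-2}$, and that $\tau=0$ for an equilibrium start.

### 5.1 The price of ignoring control-irrelevant features

**Theorem 5.1.** Suppose that $D(\nu_0\|\nu)<\infty$.

1. Every skill distribution satisfies
$$I(Z,X^+;E^+)\le\kappa\,\big(\mathcal E_0-I(Z;X^+)\big)+\tau.$$
2. Empowerment satisfies
$$\mathcal E\le\max\{1,\kappa\}\,\mathcal E_0+\tau.$$
3. Fix any $\gamma\in(0,1)$ and $\eta\in[0,1]$. Over models with an equilibrium start, memory $\eta$ and $\mathcal E_{\rm inv}>0$,
$$\sup\ \mathcal E/\mathcal E_{\rm inv}=\max\{1,\kappa\}.$$
Two actions and two noise states suffice to approach the supremum.

Proof in Appendices C and D.

**Proof sketch.** A transition adds at most the information allowed by Proposition 4.3. The noise then moves, which leaves at most a fraction $\eta$ of the information. Equation (1) turns these two estimates into a bound in terms of the slack. The average slack is at most $\mathcal E_0-I(Z;X^+)$. For sharpness, we use dynamics that reverse a sign at every step, together with noise that tends to alternate.

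**Implication.** With an equilibrium start and $\eta\le(1+2\sqrt\gamma)^{-2}$, the optimal skills of the noise-free MDP remain exactly optimal. This covers Gaussian autoregressive noise of any dimension with $|\rho|\le1/3$, for every $\gamma$.

With a fixed start, $\nu(e_0)>0$ and the same condition on $\eta$,
$$0\le\mathcal E-\mathcal E_0\le\big(\gamma^{-1/2}-1\big)\log\frac1{\nu(e_0)}.\tag{2}$$
So the noise-free skills and discriminator, which use neither $e_0$ nor $e^+$, are optimal up to $O(1-\gamma)$ as $\gamma\to1$. The bound does not depend on the controlled dynamics.

For continuous noise, a fixed start usually has $D(\nu_0\|\nu)=\infty$. The following variant covers that case.

**Remark 5.2.** For a fixed start with $D_1=D(Q(e_0,\cdot)\|\nu)<\infty$, parts 1 and 2 hold with $\tau$ replaced by
$$\tau'=\frac{(1-\gamma)D_1+\sqrt{\eta/\gamma}\,H_2(\gamma)}{1-\sqrt{\gamma\eta}},$$
where $H_2$ is the binary entropy. If $\eta<1$, then $\tau'\to0$ as $\gamma\to1$. (Proof in Appendix C.)

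### 5.2 Invariance of every optimum

The existence of an invariant optimum does not show that optimization finds one. When $\kappa<1$, the objective itself forces invariance.

**Corollary 5.3.** Suppose that $\kappa<1$ and $D(\nu_0\|\nu)<\infty$.

1. Every skill distribution with $I(Z;S^+)\ge\mathcal E-\varepsilon$ satisfies
$$\mathbb E\,D\big(\operatorname{law}(Z\mid X^+,E^+)\,\big\|\,\operatorname{law}(Z\mid X^+)\big)\le I(Z,X^+;E^+)\le\frac{\kappa\varepsilon+\tau}{1-\kappa}.$$
2. For an equilibrium start, every optimal skill distribution makes $E^+$ independent of $(Z,X^+)$. For each skill $z$ in its support, there is a map $f_z:\mathcal X\to\mathcal A$ such that, almost surely under $\pi_z$,
$$P(\cdot\mid X_t,A_t)=P(\cdot\mid X_t,f_z(X_t))\qquad\text{for all }t\ge0.$$

Proof in Appendix C.

**Implication.** In part 2, a skill can use the noise only to choose between actions with identical effects. If there are no such duplicates, then $A_t=f_z(X_t)$. The Bayes discriminator also ignores $e^+$, so its representation of the final state needs only $x^+$. This is the backward invariance sought by Bastankhah et al. (2026), obtained without policy minimality.

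### 5.3 Exact invariance from a fixed start

The error term for a fixed start cannot be removed.

**Theorem 5.4.** Fix $\gamma\in(0,1)$ and a kernel $Q$ on a finite set. The following are equivalent.

1. For all finite controlled dynamics and every fixed start, some distribution of invariant skills attains $\mathcal E$.
2. $Q^2=Q$.

If $Q^2\ne Q$, there is a counterexample with five control-relevant states and four actions.

Proof in Appendix E.

**Implication.** An irreducible idempotent kernel has identical rows. Among finite irreducible noise processes, the invariance claim therefore holds universally only for i.i.d. noise.

The gap in the original argument is in its Step 1. After conditioning on $E^+$, that step keeps the geometric law of $T$ and treats the conditional law of $E_t$ as independent of $T$. Neither is valid in general.

## 6 A Didactic Example

We now show that the asymptotic threshold $1/9$ is sharp for fixed starts. Let $x$, $e$ and $a$ take values in $\{\pm1\}$, and let $\rho,\epsilon\in(0,1)$. With probability $\epsilon$ set $X_{t+1}=A_t$, and otherwise set $X_{t+1}=-X_t$. The noise changes sign with probability $(1+\rho)/2$, so $\eta=\rho^2$. Define
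$$c(y)=\tfrac{1+y}2\log(1+y)+\tfrac{1-y}2\log(1-y).$$
This function is even and strictly convex on $[-1,1]$, and $c(y)\sim y^2/2$ as $y\to0$.

**Proposition 6.1.** For every fixed start,
$$\limsup_{\gamma\to1}\mathcal E_{\rm blind}\le c\!\left(\frac{\epsilon}{2-\epsilon}\right),\qquad \liminf_{\gamma\to1}\mathcal E\ge c\!\left(\frac{\rho\epsilon}{1-\rho+\rho\epsilon}\right).$$

Proof in Appendix D.

The second bound exceeds the first exactly when $\rho(3-2\epsilon)>1$. Hence for every $\eta\in(1/9,1)$, a suitable $\epsilon$ gives a gap that persists as $\gamma\to1$, in contrast to (2). Giving the blind skills a clock or memory does not close it.

For $\rho=0.9$ and $\epsilon=0.1$, the two bounds are approximately $0.00139$ and $0.117$ nats. Every optimum satisfies $I(Z;E^+\mid X^+)\ge\mathcal E-\mathcal E_0$. So for $\gamma$ near $1$, every optimal discriminator in this example also uses the noise.

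## 7 Conclusion

Whether empowerment discards noise depends on how long the noise remembers its past. Below an explicit threshold, a skill loses more by reacting to equilibrium noise than it gains, and every optimum ignores it. Above the threshold, the worst-case gain is exactly the factor $\kappa$.

**Limitations.** The threshold is sharp over all noise processes with a given memory, and our extremal noise is negatively correlated. A particular process above the threshold may still be harmless. We do not determine the threshold for positively correlated Gaussian noise. We also assume a finite, fully observed control-relevant state that does not drive the noise.

## Appendix A. Background Results

**Occupancy measures** (Altman, 1999, Chapter 3). In a finite MDP, the possible laws of $(X^-,A^-)$ are exactly the nonnegative solutions of
$$\sum_a m(x',a)=(1-\gamma)\mathbf 1\{x'=x_0\}+\gamma\sum_{x,a}m(x,a)P(x'\mid x,a).\tag{3}$$
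Each solution is generated by the stationary policy $m(a\mid x)$. The same holds for a general initial law. Policies that react to noise also satisfy (3), by (1). Hence $\mathcal K$ is the image of the solution polytope under $m\mapsto mP$, and invariant policies realize all of it.

**Capacity** (Gallager, 1968, Theorem 4.5.1). For a finite channel of capacity $C$ with optimal output law $q$, every row $d$ satisfies $D(d\|q)\le C$. Apply this to the vertices of $\mathcal K$. By convexity the bound extends to all of $\mathcal K$. Now use the identity
$$I(V;Y)=\mathbb E\,D\big(\operatorname{law}(Y\mid V)\|q\big)-D\big(\operatorname{law}(Y)\|q\big),\tag{4}$$
which holds for any reference law $q$ for which the terms are finite. It shows that $C=\mathcal E_0$, and that finitely many invariant skills attain this value. For finite noise, the same argument in the full MDP shows that stationary policies attain $\mathcal E$.

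**Relative entropy** (Polyanskiy and Wu, 2025). We use joint convexity, data processing, and the fact that $D$ is the supremum of its values on finite measurable partitions. Since
$$\mathsf D(E\mid Y)=D\big(\operatorname{law}(Y,E)\,\|\,\operatorname{law}(Y)\otimes\nu\big),$$
this quantity is convex in the joint law. We also use the Donsker–Varadhan inequality: for laws $r,p$ and $t>0$,
$$\mathbb E_r f\le\tfrac1tD(r\|p)+\tfrac1t\log\mathbb E_p\exp(tf).\tag{5}$$

## Appendix B. An Information Inequality for Exponential Races

Let $F$ be a finite set and $p$ a strictly positive probability vector on $F$. Let $U=(U_e)_{e\in F}$ have independent exponential coordinates of mean one. For nonzero $\alpha\in[0,\infty)^F$, set
$$W_\alpha=\min_e U_e/\alpha_e,$$
with $U_e/0=\infty$. This variable is exponential with rate $\sum_e\alpha_e$. Therefore
$$\mathbb E\log W_\alpha=\mathbb E\log W_p-\log\textstyle\sum_e\alpha_e.\tag{6}$$

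**Lemma B.1.** Let $r$ and $\theta$ be probability vectors on $F$.

(a) If $t>0$ and $\alpha_e=p_e(r_e/p_e)^{1/(1+t)}$, then $\mathbb E(W_p/W_\alpha)^t\le1$.

(b) If $0<t<1$, then
$$\log\mathbb E(W_\theta/W_p)^t\le-\frac t{1-t}\log\sum_e\theta_e^{1-t}p_e^t.$$

*Proof.* Let $w$ be a strictly positive probability vector and $\alpha$ a nonzero nonnegative vector. Put $L_e=\alpha_e/w_e$ and $M=W_w/W_\alpha$. For $y>0$,
$$\log_+(M/y)=\log W_w-\log W_{\max(w,\alpha/y)},$$
where the maximum is coordinatewise. Also $M^t=t^2\int_0^\infty y^{t-1}\log_+(M/y)\,dy$. By Tonelli's theorem and (6),
$$\mathbb EM^t=t^2\int_0^\infty y^{t-1}\log\sum_ew_e\max(1,L_e/y)\,dy.$$

Apply $\log v\le\log v_0+v/v_0-1$ with $v_0=\max(1,1/y)$. Since $t^2\int_0^\infty y^{t-1}\log v_0\,dy=1$, we get
$$\mathbb EM^t\le1+\sum_ew_ek(L_e),\qquad k(L)=t^2\int_0^\infty y^{t-1}\,\frac{\max(y,L)-\max(y,1)}{\max(y,1)}\,dy.$$
Differentiation gives $k'(L)=t^2\int_0^Ly^{t-1}/\max(y,1)\,dy$. Hence
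$$k(1)=0,\qquad k'(1)=t,\qquad k''(L)=t^2\min(L^{t-1},L^{t-2}).$$
It follows that
$$k(L)\le\frac t{1+t}(L^{1+t}-1)\quad(t>0),\qquad k(L)\le\frac t{1-t}(L-L^t)\quad(0<t<1).\tag{7}$$
Indeed, both right sides agree with $k$ to first order at $1$, and their second derivatives are $t^2L^{t-1}$ and $t^2L^{t-2}$. The case $L=0$ follows by continuity.

For (a), take $w=p$ and use the first bound in (7), noting that $\sum_ep_eL_e^{1+t}=1$.

For (b), first suppose that $\theta$ is strictly positive. Take $w=\theta$ and $\alpha=p$, and put $B=\sum_e\theta_e^{1-t}p_e^t$. The second bound in (7) gives
$$\log\mathbb EM^t\le\frac t{1-t}(1-B)\le-\frac t{1-t}\log B.$$
For general $\theta$, approximate by positive vectors and apply Fatou's lemma. ∎

**Lemma B.2.** Let $X$ and $X'$ be finite-valued variables, jointly distributed with $U$ in any way. For each $x$ let $\theta_x$ be a probability vector on $F$, and let $E=\arg\min_eU_e/\theta_X(e)$. With $\mathsf D$ computed relative to $p$,
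$$\sqrt{\mathsf D(E\mid X')}\le\sqrt{\mathsf D(E\mid X)}+\sqrt{I(U;X)}+\sqrt{I(U;X')}.$$

*Proof.* We bound the mean of
$$R=\log\frac{U_E}{p_EW_p}\ge0$$
from both sides. All logarithms in the expectations below are integrable, because each is selected from a finite list of integrable variables.

*Upper bound.* By the definition of $E$,
$$R=\log\frac{\theta_X(E)}{p_E}+\log\frac{W_{\theta_X}}{W_p}.$$
Fix $0<t<1$. Let $s_x=\operatorname{law}(E\mid X=x)$ and $B_x=\sum_e\theta_x(e)^{1-t}p_e^t$. Apply (5) to the law of $U$ given $X=x$, relative to the law of $U$. Lemma B.1(b) gives
$$\mathbb E[R\mid X=x]\le\sum_es_x(e)\log\frac{\theta_x(e)}{p_e}-\frac{\log B_x}{1-t}+\frac1tD\big(\operatorname{law}(U\mid X=x)\,\|\,\operatorname{law}(U)\big).$$
By Jensen's inequality,
$$\log B_x\ge(1-t)\sum_es_x(e)\log\frac{\theta_x(e)}{p_e}-D(s_x\|p).$$
Averaging over $x$ yields $\mathbb ER\le\mathsf D(E\mid X)/(1-t)+I(U;X)/t$. Taking the infimum over $t$,
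$$\sqrt{\mathbb ER}\le\sqrt{\mathsf D(E\mid X)}+\sqrt{I(U;X)}.$$

*Lower bound.* Fix $t>0$. Let $r_x=\operatorname{law}(E\mid X'=x)$ and $\alpha_x(e)=p_e(r_x(e)/p_e)^{1/(1+t)}$. Since $U_E\ge\alpha_{X'}(E)W_{\alpha_{X'}}$,
$$R\ge\frac1{1+t}\log\frac{r_{X'}(E)}{p_E}-\log\frac{W_p}{W_{\alpha_{X'}}}.$$
Apply (5) conditionally on $X'$ and use Lemma B.1(a). This gives
$$\mathbb ER\ge\frac{\mathsf D(E\mid X')}{1+t}-\frac{I(U;X')}t.$$
Thus $\mathsf D(E\mid X')\le(1+t)\mathbb ER+(1+1/t)I(U;X')$. Taking the infimum over $t$,
$$\sqrt{\mathsf D(E\mid X')}\le\sqrt{\mathbb ER}+\sqrt{I(U;X')}.$$
The two bounds prove the lemma. ∎

## Appendix C. Proofs of the Invariance Results

Write $D_0=D(\nu_0\|\nu)$. For a fixed policy $\pi$, put
$$J_-=\mathsf D(E^-\mid X^-),\qquad J_\circ=\mathsf D(E^-\mid X^+),\qquad J_+=\mathsf D(E^+\mid X^+).$$
By data processing and convexity, the laws of $E^\pm$ have divergence at most $D_0$ from $\nu$. So all three quantities are at most $D_0+\log|\mathcal X|$.

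### Proof of Proposition 4.3

**Step 1: treat noise values as actions.** Let $F$ be a finite partition of the noise space into cells of positive $\nu$-measure, and let $p$ list their measures. Write $[E^-]$ for the cell containing $E^-$. Let $\mu$ be the law of $(X^-,[E^-])$, and define
$$s_x(e)=\mu(e\mid x),\qquad \hat\pi(a\mid x,e)=\Pr(A^-=a\mid X^-=x,[E^-]=e).$$
Conditional laws on null events are chosen arbitrarily. Put $K(x'\mid x,e)=\sum_a\hat\pi(a\mid x,e)P(x'\mid x,a)$. The triple $(X^-,[E^-],X^+)$ has law $\mu(x,e)K(x'\mid x,e)$, and (1) gives
$$\sum_e\mu(x',e)=(1-\gamma)\mathbf 1\{x'=x_0\}+\gamma\sum_{x,e}\mu(x,e)K(x'\mid x,e).\tag{8}$$

Equation (8) has only one solution of the form $n(x)s_x(e)$. Indeed, it forces $n=(1-\gamma)\delta_{x_0}(I-\gamma K_s)^{-1}$, where $K_s(x,x')=\sum_es_x(e)K(x'\mid x,e)$ is a stochastic matrix.

**Step 2: imitate $\pi$ by a random invariant policy.** A map $\sigma:\mathcal X\to F$ defines the invariant policy $\hat\pi(\cdot\mid x,\sigma(x))$. Let $\mu^\sigma$ be the law of $(X^-,\sigma(X^-))$ under this policy. It also solves (8).

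For a family $\theta=(\theta_x)$ of probability vectors on $F$, define
$$\sigma_{\theta,U}(x)=\arg\min_eU_e/\theta_x(e),\qquad \mu_\theta=\mathbb E\,\mu^{\sigma_{\theta,U}}.$$
The same $U$ is used at every state. The law $\mu_\theta$ solves (8), and $\theta_x(e)=0$ implies $\mu_\theta(x,e)=0$. For each $\theta$, the maximizers of $\theta_x(e)/U_e$ are almost surely unique, and hence unchanged by small perturbations of $\theta$. By dominated convergence, $\theta\mapsto\mu_\theta$ is continuous.

We claim that $\mu_\theta=\mu$ for some $\theta$. Set
$$g_x(e)=s_x(e)\sum_{e'}\mu_\theta(x,e')-\mu_\theta(x,e),\qquad G_x=\sum_e(g_x(e))_+.$$
Note that $\sum_eg_x(e)=0$. By Brouwer's theorem, the map
$$\theta_x(e)\longmapsto\frac{\theta_x(e)+(g_x(e))_+}{1+G_x}$$
has a fixed point. At that point, $G_x\theta_x(e)=(g_x(e))_+$.

Suppose that $G_x>0$. Then some $e$ has $g_x(e)<0$, which forces $\theta_x(e)=0$. But then $\mu_\theta(x,e)=0$, so $g_x(e)\ge0$, a contradiction. Hence $g\equiv0$, and the uniqueness in Step 1 gives $\mu_\theta=\mu$.

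**Step 3: apply the race inequality.** With this $\theta$, draw $U$, then $(X,E)\sim\mu^{\sigma_{\theta,U}}$, and then $X'\sim K(\cdot\mid X,E)$. The triple $(X,E,X')$ has the law of $(X^-,[E^-],X^+)$, and $E=\sigma_{\theta,U}(X)$.

Given $U$, the law $d^U$ of $X'$ belongs to $\mathcal K$, and $\mathbb Ed^U=d^\pi$. By (4),
$$I(U;X')=\mathbb ED(d^U\|q)-D(d^\pi\|q)\le\Delta_\pi.$$
Given $U$, the law of $X$ is $(1-\gamma)\delta_{x_0}+\gamma d^U$. Joint convexity therefore gives $I(U;X)\le\gamma I(U;X')$. By Lemma B.2 and data processing,
$$\sqrt{\mathsf D([E^-]\mid X^+)}\le\sqrt{J_-}+(1+\sqrt\gamma)\sqrt{\Delta_\pi}.$$

Finally, take the supremum over $F$. Since $X^+$ takes finitely many values, common refinements show that the left side has supremum $\sqrt{J_\circ}$. Excluding $\nu$-null cells loses nothing, because $\operatorname{law}(E^-)\ll\nu$. ∎

### Proof of Theorem 5.1, parts 1 and 2

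Given $(E^-,X^+)$, the variable $E^+$ has law $Q(E^-,\cdot)$. Hence $J_+\le\eta J_\circ$. By (1) and convexity, $J_-\le(1-\gamma)D_0+\gamma J_+$.

If $\eta=0$, then $J_+=0$. Otherwise let $\lambda=\sqrt{\gamma\eta}\in(0,1)$. Proposition 4.3 and the inequality $(u+v)^2\le u^2/\lambda+v^2/(1-\lambda)$ give
$$J_\circ\le\frac{J_-}{\lambda}+\frac{(1+\sqrt\gamma)^2}{1-\lambda}\Delta_\pi.\tag{9}$$
Combining these estimates,
$$J_+\le\lambda J_++\frac{\eta(1-\gamma)}\lambda D_0+\frac{\eta(1+\sqrt\gamma)^2}{1-\lambda}\Delta_\pi.$$
Since $J_+$ is finite, we may rearrange. In both cases,
$$J_+\le\kappa\Delta_\pi+\tau.\tag{10}$$

Now average over skills. The left side becomes $\mathsf D(E^+\mid Z,X^+)\ge I(Z,X^+;E^+)$. By (4),
$$0\le\mathbb E\Delta_{\pi_Z}\le\mathcal E_0-I(Z;X^+).\tag{11}$$
This proves part 1.

For part 2, the chain rule gives
$$I(Z;S^+)=I(Z;X^+)+I(Z;E^+\mid X^+)\le I(Z;X^+)+I(Z,X^+;E^+).\tag{12}$$
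With $i=I(Z;X^+)\in[0,\mathcal E_0]$, the right side is at most $i+\kappa(\mathcal E_0-i)+\tau\le\max\{1,\kappa\}\mathcal E_0+\tau$. ∎

### Proof of Remark 5.2

Here $J_+\le D_1+\log|\mathcal X|$. On the event $T=1$, replace $E^-$ by a new symbol $*$. Define $J_-$ and $J_\circ$ using this variable and the reference law $(1-\gamma)\delta_*+\gamma\nu$.

The proof of Proposition 4.3 still applies. It needs only that the variable is absolutely continuous with respect to its reference law, and that $X^+$ has law $P(\cdot\mid X^-,A^-)$ given the variable and $(X^-,A^-)$.

Write $\mathsf D_{\ge2}$ for $\mathsf D$ computed relative to $\nu$ and conditionally on $T\ge2$. Under this conditioning, $S^-$ has the unconditional law of $S^+$. The chain rule gives
$$J_-\le H_2(\gamma)+\gamma J_+,\qquad J_\circ\ge\gamma\,\mathsf D_{\ge2}(E^-\mid X^+).$$
Given $T=1$, the variables $E^+$ and $X^+$ are independent. By convexity and Definition 4.1,
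$$J_+\le(1-\gamma)D_1+\gamma\,\mathsf D_{\ge2}(E^+\mid X^+)\le(1-\gamma)D_1+\eta J_\circ.$$
This gives (10) with $\tau'$ in place of $\tau$, directly if $\eta=0$ and by (9) otherwise. The rest of the proof is unchanged. ∎

### Proof of Corollary 5.3

Let $J=I(Z,X^+;E^+)$ and $\delta=\mathcal E_0-I(Z;X^+)$. Since $\mathcal E\ge\mathcal E_0$, inequality (12) gives $\delta\le J+\varepsilon$. Theorem 5.1 gives $J\le\kappa\delta+\tau$. Hence $J\le(\kappa\varepsilon+\tau)/(1-\kappa)$. The divergence in part 1 equals $I(Z;E^+\mid X^+)\le J$.

In part 2 we have $\varepsilon=\tau=0$, so $J=\delta=0$. By (11), each skill $\pi$ in the support has zero slack. Thus $d^\pi$ maximizes the strictly convex function $D(\cdot\|q)$ on $\mathcal K$, and so is an extreme point of $\mathcal K$.

Let $m$ be the law of $(X^-,A^-)$ under $\pi$, and let $\bar\pi(a\mid x)=m(a\mid x)$. By (3), every pair in the support of $m$ leads only to states of positive $m$-mass. We work on this set of states. Suppose that $m(x,a)>0$ and $m(x,a')>0$. Define
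$$v=P(\cdot\mid x,a)-P(\cdot\mid x,a'),\qquad w=v(I-\gamma P_{\bar\pi})^{-1},$$
$$h(y,b)=\mathbf 1\{(y,b)=(x,a)\}-\mathbf 1\{(y,b)=(x,a')\}+\gamma w(y)\bar\pi(b\mid y).$$
The vector $h$ vanishes outside the support of $m$. Its state marginal is $\gamma w$, and $hP=v+\gamma wP_{\bar\pi}=w$.

For small $t>0$, both $m\pm th$ are therefore nonnegative solutions of (3). So $d^\pi\pm tw\in\mathcal K$, which forces $w=0$ and then $v=0$. All actions used at $x$ thus have the same transition law. Let $f_z(x)$ be any one of them, and choose $f_z$ arbitrarily at unvisited states. ∎

## Appendix D. Proofs of Sharpness

In the next construction and in Appendix E, an outcome consists of a label $\ell$ and, for some labels, a sign $\pm1$. Each label has a probability $g_\ell$ that does not depend on the policy. Its *signed mass* is $u_\ell=\Pr(\ell,+)-\Pr(\ell,-)$.

**Lemma D.1.** Put $\Phi=\sum_\ell g_\ell\,c(u_\ell/g_\ell)$, summing over signed labels with $g_\ell>0$. Two equally likely skills with signed masses $u$ and $-u$ have mutual information $\Phi$ with the outcome. If the signed masses achievable in a policy class are closed under negation, the capacity of that class is $\sup\Phi$.

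*Proof.* The quantity $\Phi$ is the divergence from the law with the same label probabilities and fair signs. This law is the average outcome of the two skills. Both statements follow from (4). ∎

### Proof of Theorem 5.1, part 3

For an equilibrium start, $\mathcal E_{\rm inv}=\mathcal E_0$. By part 2, the ratio lies between $1$ and $\max\{1,\kappa\}$. It remains to find models whose ratios have lower limit at least $\kappa$.

Let $\rho=\sqrt\eta$. The noise is uniform on $\{\pm1\}$ and changes sign with probability $(1+\rho)/2$. The control-relevant states are $x_0$, an absorbing state, and the pairs $(j,\pm1)$ for $1\le j\le N$. For small $\epsilon>0$, the transitions are as follows.

- From $x_0$, action $a\in\{\pm1\}$ leads to $(j,a)$ with probability $\epsilon\gamma^{j/2}$ for each $j$. With the remaining probability it leads to level $1$ with a fair sign.
- From $(j,b)$ with $j<N$, the next state is $(j+1,-b)$. Level $N$ leads to the absorbing state.

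Level $j$ has probability $g_j=(1-\gamma)\gamma^{j-1}+O(\epsilon)$, whatever the policy. Write $G_j(y)=\sum_{k=0}^{j-1}y^k$. A path that enters level $j-k$ at time $1$ reaches level $j$ at time $k+1$, after $k$ sign changes. So the signed mass of level $j$ is
$$\mathbb E[A_0]\,\epsilon(1-\gamma)\sum_{k=0}^{j-1}(-\gamma)^k\gamma^{(j-k)/2}=\mathbb E[A_0]\,\epsilon(1-\gamma)\gamma^{j/2}G_j(-\sqrt\gamma).$$
By Lemma D.1, as $\epsilon\to0$ with $N$ fixed,
$$\mathcal E_0=\tfrac12\epsilon^2\gamma(1-\gamma)\sum_{j=1}^NG_j(-\sqrt\gamma)^2+o(\epsilon^2).$$

Now take the two skills $A_0=zE_0$, for $z=\pm1$. The label $(j,e)$ has probability $g_j/2$. Since $\mathbb E[E_0\mathbf 1\{E_{k+1}=e\}]=\tfrac12e(-\rho)^{k+1}$, its signed mass is
$$-\tfrac12ze\rho\,\epsilon(1-\gamma)\gamma^{j/2}G_j(\rho\sqrt\gamma).$$
Lemma D.1 then gives
$$\liminf_{\epsilon\to0}\frac{\mathcal E}{\mathcal E_0}\ge\rho^2\,\frac{\sum_{j=1}^NG_j(\rho\sqrt\gamma)^2}{\sum_{j=1}^NG_j(-\sqrt\gamma)^2}.$$
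For $|y|<1$ we have $G_j(y)\to1/(1-y)$. So the right side tends to $\rho^2(1+\sqrt\gamma)^2/(1-\rho\sqrt\gamma)^2=\kappa$ as $N\to\infty$. ∎

### Proof of Proposition 6.1

Every policy satisfies $\mathbb EX^+=\epsilon\,\mathbb EA^--(1-\epsilon)\mathbb EX^-$. By (1),
$$|\mathbb EX^+|\le\frac\epsilon{2-\epsilon}+O(1-\gamma),$$
uniformly over policies. Under a blind policy, $X_t$ and $E_t$ are independent. Hence $|\mathbb EE^+|$ and $|\mathbb E[X^+E^+]|$ are both at most $\mathbb E\rho^T\le(1-\gamma)/(1-\rho)$.

These three moments determine the law of $S^+$. By uniform continuity, its divergence from the uniform law is at most $c(\epsilon/(2-\epsilon))+o(1)$, uniformly over blind policies. The first bound follows from (4).

For the second bound, use two equally likely skills $A_t=zE_t$, for $z=\pm1$, and put $Y_t=X_tE_t$. Under skill $z$,
$$\mathbb E[Y_{t+1}\mid S_t]=-z\rho\epsilon+\rho(1-\epsilon)Y_t.$$
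By (1), $\mathbb EY^+\to-z\rho\epsilon/(1-\rho+\rho\epsilon)$ as $\gamma\to1$. The bound now follows from $\mathcal E\ge I(Z;Y^+)$. ∎

## Appendix E. Proof of Theorem 5.4

**Sufficiency.** Suppose that $Q^2=Q$. Every row of $Q$ is then stationary, and so is a mixture of the unique stationary laws $\nu_C$ of the closed communicating classes $C$. In particular, rows indexed by $C$ equal $\nu_C$.

Let $\Theta$ be the class containing $E_1$. Given $\Theta=C$, the variables $E_1,E_2,\dots$ are i.i.d. with law $\nu_C$. Since $X_t$ depends on the noise only through $E_0,\dots,E_{t-1}$, the variable $E^+$ is independent of $(Z,X^+)$ given $\Theta$. Also $Z$ is independent of $\Theta$. Hence
$$I(Z;S^+)\le I(Z;S^+\mid\Theta)=I(Z;X^+\mid\Theta)\le\mathcal E_0.$$
The last step holds because, given $(Z,\Theta)$, the controlled state still moves according to $P$, so the conditional law of $X^+$ lies in $\mathcal K$. Thus $\mathcal E=\mathcal E_0$, which invariant skills attain.

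**Necessity.** Suppose that $Q^2\ne Q$. Choose $e_0$ such that the laws $\nu_t=Q^t(e_0,\cdot)$ satisfy $\nu_1\ne\nu_2$.

*Step 1: the MDP.* The states are $x_0$ and $(i,\pm)$ for $i=1,2$. Actions are vectors $a\in(-1,1)^2$, and we choose four of them in Step 3. From $x_0$, the state stays with probability $1/2$ and moves to $(i,\pm)$ with probability $(1\pm a_i)/8$. From $(1,\pm)$, it moves to $(1,+)$ or $(1,-)$ with equal probability. The states $(2,\pm)$ are absorbing.

Let $w_t=(1-\gamma)\gamma^{t-1}$. Consider a blind policy whose mean action at $x_0$ at time $t-1$ is $a(t)$. The label $(i,e)$ has probability
$$g(e)=\tfrac12\sum_{t\ge1}w_t\nu_t(e)(1-2^{-t}),$$
and the signed masses are
$$u_1(e)=\tfrac12\sum_{t\ge1}w_t\nu_t(e)2^{-t}a_1(t),\qquad u_2(e)=\tfrac12\sum_{t\ge1}w_t\nu_t(e)\sum_{k=1}^t2^{-k}a_2(k).$$
Discard the values $e$ with $g(e)=0$. The function $\Phi=\sum_{i,e}g(e)\,c(u_i(e)/g(e))$ is even and convex in $a(\cdot)$.

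At the constant action $a^*=(\tfrac12,\tfrac12)$, we have $u_2/g=\tfrac12$ and $y:=u_1/g\in(0,\tfrac12]$. So $\Phi$ is a smooth function of the signed masses near this point. With $\varphi=c'\circ y$, its derivatives there are
$$\frac{\partial\Phi}{\partial a_1(t)}=\tfrac12w_t2^{-t}\,\mathbb E_{\nu_t}\varphi,\qquad \frac{\partial\Phi}{\partial a_2(t)}=\tfrac12w_t2^{-t}\,\frac{c'(1/2)}{1-\gamma}.\tag{13}$$

*Step 2: $\mathbb E_{\nu_t}\varphi$ is not constant in $t\ge1$.* Put $\bar\nu_s=(1-s)\sum_{t\ge1}s^{t-1}\nu_t$ and $L=\bar\nu_{\gamma/2}/\bar\nu_\gamma$. Then
$$y=\frac{bL}{2(1-bL)},\qquad b=\frac{1-\gamma}{2-\gamma},$$
so $\varphi$ is a strictly increasing function of $L$. If $\mathbb E_{\nu_t}\varphi$ were constant, we would have
$$\operatorname{Cov}_{\bar\nu_\gamma}(L,\varphi)=\mathbb E_{\bar\nu_{\gamma/2}}\varphi-\mathbb E_{\bar\nu_\gamma}\varphi=0.$$
This forces $L\equiv1$. The common law $\bar\nu=\bar\nu_{\gamma/2}=\bar\nu_\gamma$ would then satisfy $\bar\nu=(1-s)\nu_1+s\bar\nu Q$ for two values of $s$. Hence $\bar\nu=\bar\nu Q=\nu_1$, contradicting $\nu_1\ne\nu_2$.

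*Step 3: choosing the actions.* Let $\xi=(1,-\beta)$, and let $h_t$ be the derivative of $\Phi$ at $a^*$ when $a(t)$ alone moves in direction $\xi$. By (13), we can choose $\beta$ so that $\sum_th_t=0$. By Step 2, the $h_t$ are not all zero, so $h_{t_0}<0$ for some $t_0$.

For small $\delta>0$, take the four actions $\pm a^*\pm\delta\xi$. An invariant policy has a constant mean action in their convex hull. Lemma D.1, convexity and evenness give
$$\mathcal E_{\rm inv}=\max_\pm\Phi(a^*\pm\delta\xi)=\Phi(a^*)+O(\delta^2).$$

Now take $a(t_0)=a^*-\delta\xi$ and $a(t)=a^*+\delta\xi$ for all other $t$. Pairing this policy with its negative gives
$$\mathcal E\ge\Phi(a^*)+2\delta|h_{t_0}|+O(\delta^2).$$
Thus $\mathcal E>\mathcal E_{\rm inv}$ for all sufficiently small $\delta$. ∎
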